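# On What Can Be Privatized in Aggregate Games: Masked Sums Are Locally Universal for Symmetric Analytic Tasks with Many Players and No Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms for aggregate games often hide each term of a sum behind perturbations that cancel. We ask whether any other technique can do more against honest-but-curious coalitions with unlimited computing power. Let the quantity to be computed and the information that may be disclosed be symmetric real-analytic maps of the players' types, the latter of rank $m$. Suppose that on some open set of types the task can be done with arbitrarily small error and leakage against two complementary coalitions, each of at least $2m+1$ players. We prove that near every generic profile it can then be done exactly by at most $m$ adaptively chosen masked sums, with perfect privacy against every coalition that leaves the other players connected.

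For games with a scalar aggregate and analytic replies, we also find the limit of perfect privacy in exact equilibrium computation. Only the honest players' aggregate reply function need be disclosed. Under any analytic disclosure rules, in almost every game, at least one side of each split of the players cannot hide that function. For a family of cubic Cournot costs, that side can hide only who has which cost.

## 1. Introduction

In an aggregate game, the other players affect a player's cost only through the total of their actions. Cournot competition is the standard example: a firm's profit is set by its own output and by a price that responds to total supply. When players can talk only to their neighbors in a network, they can reach an equilibrium by repeatedly estimating the total and responding to it, as in Koshal et al. (2016). These estimates carry information about their costs.

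Gade, Winnicki and Bose (2020) showed how a curious player can exploit that information, and proposed masking the estimates with locally balanced perturbations. If the honest players form a connected, non-bipartite graph, the adversary's observations are then consistent with every permutation of the honest costs. Their method is exact, uses no encryption, and needs no honest majority.

The method works because the quantity being shared is a sum. This raises two questions. Can a different technique privatize quantities that sums cannot reach? And can equilibrium computation hide more than a permutation of the costs?

### 1.1 Our Contributions

Our main result (Theorem 1) answers the first question in the negative for symmetric analytic tasks with many players, locally around generic type profiles. It covers arbitrary randomized algorithms, with real messages and infinitely many rounds. If such algorithms achieve vanishing error and leakage against just one pair of large complementary coalitions, then the task reduces to a chain of sums, each of which may depend on the earlier ones. Masking these sums gives zero error and zero leakage against every coalition that leaves the others connected. "Large" means at least $2m+1$ players when $m$ independent numbers may be disclosed, and this cannot be lowered to $m$.

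One consequence is global. For six or more players, a symmetric analytic aggregator with positive partial derivatives can be privatized in this sense exactly when it has the form $g(\sum_i h(x_i))$ (Corollary 1).

Theorem 2 answers the second question for exact, perfectly private algorithms in games with a scalar aggregate and analytic replies. The limit is set by the honest players' aggregate reply function. In Section 4, that function consists of two numbers for quadratic costs. For a family of cubic costs it generically determines the costs up to a permutation, so the family of games chosen by Gade et al. cannot be enlarged for both sides of a split.

## 2. Equilibrium Computation in Aggregate Games and What It May Disclose

### 2.1 The Networked Aggregate Game Model

The players $\mathcal V=\{1,\dots,N\}$ are the nodes of a connected undirected graph $\mathfrak G$ with private, reliable links. The set $\mathcal N_i$ consists of $i$ and her neighbors. Player $i$ has a private type $\theta_i$ in a connected open set $\Theta\subseteq\mathbb R^p$. For $B\subseteq\mathcal V$, write $\theta_B=(\theta_i)_{i\in B}$ and $B^c=\mathcal V\setminus B$.

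"Analytic" means real-analytic. A map on $\Theta^N$ is *symmetric* if permuting the players leaves it unchanged. A *box* is a product of $N$ nonempty open subsets of $\Theta$. A statement holds at *generic* profiles if it holds outside the zero set of some nonzero analytic function on $\Theta^N$. Such profiles form an open dense set of full measure.

Player $i$ chooses $x_i\in\mathbb R$ from an interval and pays $f(x_i,\bar x;\theta_i)$, where $\bar x=\sum_jx_j$. In a Cournot game,
$$f(x_i,\bar x;\theta_i)=c(x_i;\theta_i)-x_i(a-b\bar x),\qquad b>0.$$

### 2.2 Equilibrium and the Reply Function

Let $R(s,\theta_i)$ be the action that satisfies player $i$'s first-order condition when the aggregate, her own action included, equals $s$. This is the backward reply used by Novshek (1985). In a Cournot game it solves $c'(x;\theta_i)+bx=a-bs$.

**Assumption 1.** There is a bounded open interval $I$ such that $R$ is bounded and analytic on $I\times\Theta$, with $\partial_sR<1/N$. Every profile has an equilibrium $x_i^*=R(\bar x^*,\theta_i)$ with aggregate $\bar x^*\in I$. This aggregate is not the same for all profiles.

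The *aggregate reply function* of a set $B$ is $R_B(s)=\sum_{i\in B}R(s,\theta_i)$. Under Assumption 1, $\bar x^*$ is the unique solution in $I$ of
$$s=R_{\mathcal V}(s).\tag{1}$$
It is therefore a symmetric analytic function of $\theta$. Knowing it, each player finds her own equilibrium action. Only the statements about $\bar x^*$ use Assumption 1.

### 2.3 Distributed Algorithms

Each player has independent private randomness, and there is no trusted setup. Messages are sent one at a time on a fixed, possibly infinite, schedule. Empty messages are allowed. Each message is a measurable function of the sender's type, her randomness, and the messages she has received. Messages and randomness take values in standard Borel spaces. A player's output is a measurable function of everything she sees, such as the limit of her iterates.

Let $\Phi:\Theta^N\to\mathbb R^d$ be the *target*. An algorithm is *$\varepsilon$-accurate* on a box if, at every profile in the box, each player's output is within $\varepsilon$ of $\Phi(\theta)$ with probability at least $1-\varepsilon$. It is *exact* if $\varepsilon=0$.

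### 2.4 Adversary Model and Privacy Definition

A coalition $\mathcal A\subseteq\mathcal V$ follows the algorithm and has unlimited computing power. Its *view* consists of its members' types, randomness and messages. Write $\mathfrak G(\mathcal A^c)$ for the graph induced on the other players.

A *disclosure map* $\Lambda:\Theta^N\to\mathbb R^\ell$ specifies what may be learned. The profiles that $\mathcal A$ should be unable to distinguish from $\theta$ are
$$\mathcal F_{\mathcal A}(\theta)=\{\theta':\ \theta'_{\mathcal A}=\theta_{\mathcal A},\ \Lambda(\theta')=\Lambda(\theta)\}.$$

**Definition 1 (Privacy).** An algorithm is *$(\Lambda,\varepsilon)$-private against $\mathcal A$* on a box $U$ if, for all $\theta\in U$ and $\theta'\in U\cap\mathcal F_{\mathcal A}(\theta)$, the laws of the view of $\mathcal A$ at $\theta$ and $\theta'$ are within total variation distance $\varepsilon$. Privacy is *perfect* if $\varepsilon=0$.

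Taking $\Lambda=\Phi$ gives the usual requirement that only the answer be revealed. If $\Lambda$ lists the sums over players of all monomials of degree at most $N$ in a player's type, then $\mathcal F_{\mathcal A}(\theta)$ is the permutation family of Gade et al. (2020). Their definition asks that an execution be possible under every game in the family. Definition 1 compares probabilities, and all our results refer to this notion.

## 3. The Masked-Sum Algorithm and Its Properties

A *chain* of length $r$ is a list $\sigma=(\sigma_1,\dots,\sigma_r)$ of functions of the form
$$\sigma_k=\sum_{i=1}^Nh_{ki}(\theta_i,\sigma_1,\dots,\sigma_{k-1}),\tag{2}$$
with analytic summands $h_{ki}$. An example is $\sigma_1=\sum_i\theta_i$, $\sigma_2=\sum_ie^{\theta_i\sigma_1}$.

Algorithm 1 evaluates such sums in order. Each stage is the classical secure sum of Benaloh (1986) and Chaum (1988), studied for real data and networks by Abbe et al. (2012) and Gupta et al. (2017). The algorithm is not new. Our contribution is the converse.

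> **Algorithm 1: Adaptive Masked Sums**
>
> **Input:** Measurable summands $h_{ki}$ and a number $M>2N\sup|h_{ki}|$.
>
> At stage $k=1,2,\dots$, each player $i$ does the following.
>
> 1. Draw independent uniform $r^k_{ij}\in\mathbb R/M\mathbb Z$ for $j\in\mathcal N_i\setminus\{i\}$. Choose $r^k_{ii}$ so that $\sum_{j\in\mathcal N_i}r^k_{ij}=0$.
> 2. Send $r^k_{ij}$ to neighbor $j$.
> 3. Set $v_i^k=h_{ki}(\theta_i,\sigma_1,\dots,\sigma_{k-1})+\sum_{j\in\mathcal N_i}r^k_{ji}$ modulo $M$.
> 4. Add the $v_j^k$ along a spanning tree and return the total to all players. Its representative in $(-M/2,M/2)$ is $\sigma_k$.

**Theorem 1.** *Let $\Phi$ and $\Lambda$ be symmetric analytic maps on $\Theta^N$, and let $m\ge1$ be the maximal rank of the Jacobian of $\Lambda$. Fix complementary coalitions $S,T$ with $|S|,|T|\ge2m+1$. The following are equivalent.*

*(a) There is a box on which, for every $\varepsilon>0$, some algorithm on the complete graph is $\varepsilon$-accurate for $\Phi$ and $(\Lambda,\varepsilon)$-private against $S$ and against $T$.*

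*(b) Every generic profile lies in a box that carries a chain $\sigma$ of length at most $m$, with bounded summands, such that $\sigma$ is a function of $\Lambda$ and $\Phi$ is an analytic function of $\sigma$.*

*(c) Every generic profile lies in a box on which Algorithm 1, over any connected graph $\mathfrak G$, computes $\Phi$ exactly in at most $m$ stages and is $(\Lambda,0)$-private against every $\mathcal A$ with $\mathfrak G(\mathcal A^c)$ connected.*

The first consequence concerns games whose aggregator need not be a sum. Here the private inputs are the players' current actions.

**Corollary 1.** *Let $\Theta$ be an open interval and $|S|,|T|\ge3$. Let $\Phi=\Lambda$ be scalar, symmetric and analytic, with positive partial derivatives. Then (a) holds if and only if $\Phi(\theta)=g(\sum_ih(\theta_i))$ on all of $\Theta^N$, with $g$ and $h$ analytic and strictly increasing.*

These are the additively separable aggregators of Cornes and Hartley (2012) and Acemoglu and Jensen (2013). Here privacy forces that form. The second consequence concerns the equilibrium itself.

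**Corollary 2.** *Under Assumption 1 and the hypotheses of Theorem 1, condition (a) holds for $\Phi=\bar x^*$ if and only if, near every generic profile, $\Lambda$ determines the whole function $R_{\mathcal V}$.*

The permutation family has rank $Np$ and lies outside Theorem 1. For exact and perfectly private equilibrium computation, we can remove the restrictions on rank, symmetry and coalition size.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Over any connected graph, Algorithm 1 with bisection computes $\bar x^*$ exactly on $\Theta^N$, with error at most $2^{-k}|I|$ at stage $k$. If $\mathfrak G(\mathcal A^c)$ is connected, the law of the view of $\mathcal A$ depends only on $\theta_{\mathcal A}$ and $R_{\mathcal A^c}$.*

*(ii) Let $S,T$ be complementary nonempty coalitions, with arbitrary analytic disclosure maps $\Lambda^S,\Lambda^T$. Suppose that on $\Theta^N$ an algorithm computes $\bar x^*$ exactly and is $(\Lambda^{\mathcal A},0)$-private against $\mathcal A$ for both $\mathcal A=S$ and $\mathcal A=T$. Then for almost every $\theta$ there is $\mathcal A\in\{S,T\}$ such that all profiles in $\mathcal F_{\mathcal A}(\theta)$, formed with $\Lambda^{\mathcal A}$, have the same function $R_{\mathcal A^c}$.*

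Part (ii) limits which families of games can be made indistinguishable. It does not assert that one execution lets the adversary reconstruct $R_{\mathcal A^c}$. It cannot in general hold for both sides, since $T$ may hand its types to $S$ and receive only $\bar x^*$.

**Comparison with Characterizations of Private Computation:** With an honest majority, every function on a finite domain can be computed privately (Ben-Or et al., 1988). Without one, Beaver (1989) and Kushilevitz (1992) settled the two-party case. Chor and Kushilevitz (1991) proved that a Boolean function private against half the players is an exclusive-or of local bits, and hence private against all coalitions. This is the closest ancestor of Theorem 1. Similar zero-one laws hold for three-valued functions (Kreitz, 2011) and dense symmetric functions of bits (Chor and Shani, 1995).

In general there is no such law (Chor et al., 1994), and two-party splits do not decide privacy (Chor and Ishai, 2001). Agarwal et al. (2019) give further algebraic conditions on finite domains. We know of no earlier characterization for multiparty maps with continuous vector values.

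**Comparison with Differentially Private Algorithms:** Ye et al. (2022) and Wang and Nedić (2024) give differentially private algorithms for aggregate games, and Cheng et al. (2025) bound pointwise maximal leakage. These works bound the leakage of particular designs. Theorem 1 determines when any design can drive both error and leakage to zero. Yu et al. (2026) study nonlinear aggregates such as maxima and medians against an eavesdropper who hears every link. Our impossibility results hold even with private links.

**Comparison with Earlier Proof Techniques:** Lemma 2 is a version of the robust two-party impossibility of Maji et al. (2009) and Künzler et al. (2009). We prove it for our wider class of algorithms. Section 6 uses a continuous analogue of Kushilevitz's decomposition. That overlapping separability conditions force additivity of a scalar function goes back to Gorman (1968). Linear algebra over meromorphic functions is standard in nonlinear control (Conte et al., 2007). The main new step is Lemma 3, which extracts sums from a vector-valued map, conditionally on sums already found.

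## 4. Worked Examples

In the two Cournot examples, take $\Theta$ to be a small ball around a type whose symmetric equilibrium is interior. Assumption 1 then holds.

**Quadratic costs.** For $c(x)=\zeta_2x^2+\zeta_1x$ with $\zeta_2>0$,
$$R(s)=\frac{a-\zeta_1}{2\zeta_2+b}-\frac{b}{2\zeta_2+b}\,s.$$
Two masked sums, one of intercepts and one of slopes, give the equilibrium and disclose two numbers in all. By Corollary 2, disclosing $\bar x^*$ alone is impossible, even with vanishing error, against complementary coalitions of at least three players each.

**Cubic costs.** For $c(x)=\zeta_3x^3+\zeta_1x$ with $\zeta_3>0$ and $x\ge0$,
$$R(s)=\gamma\sqrt{q-s}-\frac{\gamma^2}2,\qquad \gamma=\sqrt{\frac b{3\zeta_3}},\quad q=\frac{a-\zeta_1}b+\frac{\gamma^2}4.$$
The pair $(\gamma,q)$ determines the type. The constant function and the functions $\sqrt{q-s}$ for distinct $q$ are linearly independent. To see this, continue a linear relation up to the smallest $q$ that occurs in it, where exactly one derivative blows up.

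Thus $R_B$ determines the measure $\sum_{i\in B}\gamma_i\delta_{q_i}$. When the $q_i$ are distinct, it determines the types in $B$ up to a permutation. By Theorem 2, permutation privacy is attainable, and in almost every game at least one side of each split can have nothing more.

**The size condition.** Let $\Theta=(0,\infty)$, $N\ge4m+2$, $P_k=\sum_i\theta_i^k$, and
$$\Phi=\Lambda=(P_2/P_1,\dots,P_{m+1}/P_1).$$
This map has rank $m$. Suppose $\sum_ih_i(\theta_i)$ is a function of $\Lambda$ near a generic profile. Its differential is then $\sum_kc_k(\theta)\,dP_k$ with $\sum_kc_kP_k=0$, so $h_i'(\theta_i)=\sum_kkc_k\theta_i^{k-1}$. Any $m+1$ players determine $c$ through this Vandermonde system. Hence $c$ is constant, and $\sum_kc_kP_k=0$ forces $c=0$. Every chain determined by $\Lambda$ is therefore constant, and (b) fails.

Now let $|T|=m$. On a small box, $\theta_S$ and $\Lambda$ determine $\theta_T$, by (L1) below. Sending all types to a member of $S$, who announces $\Lambda$, then satisfies (a). So $2m+1$ cannot be replaced by $m$ in Theorem 1.

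## 5. Proof of Theorem 1

Taking the complete graph shows that (c) implies (a). Section 5.1 shows that (b) implies (c). Sections 5.2–5.4 show that (a) implies (b).

### 5.1 Proving Algorithm 1 Is Private

**Lemma 1.** *If $\mathfrak G(\mathcal A^c)$ is connected, the law of the view of $\mathcal A$ in Algorithm 1 depends only on $\theta_{\mathcal A}$ and the sums $\sigma_1,\sigma_2,\dots$*

*Proof.* Give the coalition all the $v_i^k$, and condition on the masks sent along edges that touch $\mathcal A$. The other masks of stage $k$ add $\sum r^k_{ij}(e_j-e_i)$ to the vector $(v_i^k)_{i\in\mathcal A^c}$, where the sum runs over ordered pairs of honest neighbors.

By connectivity, this is a continuous homomorphism onto the zero-sum subgroup of $(\mathbb R/M\mathbb Z)^{\mathcal A^c}$. Its value is therefore uniform on that subgroup. So the honest $v_i^k$ are uniform subject to their total. That total is determined by $\sigma_k$, the coalition's summands, and the conditioned masks. Different stages use independent masks. ∎

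The masks cancel, so the algorithm returns the true sums. Under (b), these determine $\Phi$ and are determined by $\Lambda$. This gives (c).

### 5.2 Proving That a Finite Rectangle Obstructs Privacy

Write $y=\theta_S$ and $z=\theta_T$. Let $\rho_S,\rho_T$ be the randomness of the two sides, and let $\tau=(\tau_1,\tau_2,\dots)$ be the messages that cross between them. Both sides see $\tau$. The view of $S$ is a function of $(y,\rho_S,\tau)$.

A message $\tau_k$ from $S$ is a function of $(y,\rho_S,\tau_{<k})$. Start from the prior law of $\rho_S$, condition it on each message that $S$ sends, and leave it unchanged when $T$ sends. This construction does not involve $z$. Do the same for $\rho_T$. By induction on $k$, the product of these two laws is the conditional law of $(\rho_S,\rho_T)$ given $\tau_{\le k}$. We obtain the following facts, and their counterparts with the sides exchanged.

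- **(T1)** If $S$ sends $\tau_k$, its law given $\tau_{<k}$ is a kernel $K_k^y$ that does not depend on $z$.
- **(T2)** The law of $\rho_S$ given $\tau_{\le k}$ does not depend on $z$.

Let $Y$ and $Z$ be finite sets of values of $y$ and $z$. Join $y,y'\in Y$ if $\Lambda(y,z)=\Lambda(y',z)$ for some $z\in Z$, called a *witness*. Define a graph on $Z$ in the same way. Call $Y\times Z$ *linked* if both graphs are connected.

**Lemma 2.** *If (a) holds on a box $U$, then $\Phi$ is constant on every linked rectangle in $U$.*

*Proof.* Fix $\varepsilon$, an algorithm as in (a), and a horizon $n$. Let $Q$ be the law of $\tau_{\le n}$ when each side uses the average of its kernels over $Y$ or $Z$. By (T1), the law of $\tau_{\le k}$ at $(y,z)$ has density $\alpha_y^k\beta_z^k$ with respect to $Q$. Both factors start at $1$. The first changes only when $S$ sends, and the second only when $T$ sends.

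Stop at the first $k\le n$ with $\max_y\alpha^k_y>2\min_y\alpha^k_y$ or $\max_z\beta^k_z>2\min_z\beta^k_z$. Suppose a message of $S$ causes the stop. The $\beta_z$ are then still within a factor $2$ of each other. Take a spanning tree on $Y$, with edges $y_ey_e'$ and witnesses $z_e$. At the stopping time, for all $y$ and $z$,
$$\alpha_y\beta_z\le2(\max\alpha-\min\alpha)\beta_z\le4\sum_e|\alpha_{y_e}-\alpha_{y_e'}|\,\beta_{z_e}.$$
Privacy against $T$, applied to the stopped transcript, bounds the $Q$-integral of each term of the last sum by $2\varepsilon$. The same argument applies when $T$ causes the stop. So at every profile in $Y\times Z$, the probability of stopping is at most $c\varepsilon$, where $c=8(|Y|+|Z|)$.

If there is no stop, all densities at time $n$ are within a factor $4$. Hence, for any two profiles in the rectangle and any $[0,1]$-valued function $g$ of $\tau_{\le n}$,
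$$\mathbb E_{y,z}\,g\le4\,\mathbb E_{y',z'}\,g+c\varepsilon.\tag{3}$$

If $\Phi$ is not constant, it differs at two profiles that agree on one side, say $(y,z)$ and $(y,z')$. For this pair, (T2) extends (3) to events determined by $(\rho_S,\tau_{\le n})$. The monotone class theorem extends it to all events in the view of $S$. Apply it to the event that a fixed member of $S$ outputs a value within $\varepsilon$ of $\Phi(y,z)$. For small $\varepsilon$ this gives $1-\varepsilon\le(4+c)\varepsilon$, which is false. ∎

### 5.3 Constructing the Chain

Let $\mathbb K$ be the field of quotients of analytic functions on $\Theta^N$. Regard one-forms as rows, and vector fields as columns, with $Np$ entries in $\mathbb K$. For a form $\omega$, let $\omega_B$ collect the entries that belong to the players in $B$. For a subspace $D$ of forms, put $D_B=\{\omega_B:\omega\in D\}$. A field $\xi$ acts on functions by differentiation, and on rows, columns and matrices entry by entry.

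We evaluate a subspace at a generic profile by evaluating a basis. An inclusion of subspaces that holds pointwise on a nonempty open set holds over $\mathbb K$, since it amounts to the vanishing of minors. Only finitely many denominators and nonzero minors are needed below. Generic profiles are understood to avoid all their zeros.

Let $E$ be the span of the differentials of the components of $\Lambda$. It has dimension $m$ and is *symmetric*, meaning invariant under permutations of the players. Given a symmetric subspace $D\subseteq E$, let $F_C$ be the space of fields supported on the players in $C$ and annihilated by $D$.

- **(L1)** If $|B|\ge m$, then $\omega\mapsto\omega_B$ is injective on $E$. Indeed, a nonzero $m\times m$ minor of the Jacobian involves at most $m$ players, and symmetry moves them into $B$.
- **(L2)** $F_C$ is spanned by its members supported on at most $m+1$ players. Indeed, the kernel of a matrix of rank at most $m$ is spanned by the relations expressing each column in terms of a fixed column basis.

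Call $D$ *additive* if near every generic profile there is a chain $\sigma$ whose differentials form a pointwise basis of $D$. In that case define
$$\eta_k=\sum_i\frac{\partial h_{ki}}{\partial\theta_i}(\theta_i,\sigma_{<k})\,d\theta_i,\tag{4}$$
where the partial derivative holds $\sigma_{<k}$ fixed. By (2), $d\sigma_k-\eta_k$ is a combination of $d\sigma_1,\dots,d\sigma_{k-1}$. So $\eta_1,\dots,\eta_k$ and $d\sigma_1,\dots,d\sigma_k$ have the same span for every $k$. Two more facts follow for additive $D$.

- **(L3)** $D_B$ is closed under differentiation by $F_{B^c}$. Indeed, these fields kill $\theta_B$ and $\sigma$, and hence each $(\eta_k)_B$.
- **(L4)** If $|B^c|\ge m$, then by (L1) the map $(\theta_B,\sigma)$ is a submersion near a generic profile. Its fibers have tangent spaces $F_{B^c}$.

For disjoint sets $B,C$, define
$$W(B,C)=\{\omega\in E:\ \xi_1\cdots\xi_j\,\omega_B\in E_B\text{ for all }j\ge0\text{ and }\xi_1,\dots,\xi_j\in F_C\}.$$
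Informally, this describes what $B$ could safely tell the others without knowing anything more about the types in $C$.

By the Leibniz rule, $W(B,C)$ is a $\mathbb K$-subspace. It can only shrink as $B$ or $C$ grows. By its definition, $W(B,C)_B$ is closed under differentiation by $F_C$. If $D$ is additive, then $W(B,C)\supseteq D$ by (L3).

**Lemma 3.** *Let $D\subseteq E$ be symmetric and additive. If $W(S,T)\ne D$ or $W(T,S)\ne D$, there is a symmetric additive $W$ with $D\subsetneq W\subseteq E$.*

*Proof.* **Step 1: one space serves all pairs.** By symmetry, when $|B|=|C|=n$ the dimension of $W(B,C)$ is a number $w(n)$. The hypothesis gives
$$m\ge w(m+1)\ge\dots\ge w(2m+1)>\dim D.$$
These $m+1$ integers lie in $\{1,\dots,m\}$. So $w(n)=w(n+1)$ for some $n$ with $m+1\le n\le2m$.

Let $|B|=|C|=n$, and note that $N\ge2n+2$. Adding one outside player to $B$ or to $C$ leaves $W(B,C)$ unchanged, because the new space lies between spaces of dimensions $w(n+1)$ and $w(n)$. Hence exchanging a member of $B$ or $C$ with an outside player also leaves it unchanged. Such exchanges connect all pairs. So $W=W(B,C)$ does not depend on the pair. It is symmetric and strictly contains $D$.

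Any two disjoint sets of at most $m+1$ players extend to disjoint sets of $n$ players. Projecting, and using (L2), we obtain
$$W_B\text{ is closed under differentiation by }F_{B^c}\quad\text{whenever }|B|\le m+1.\tag{5}$$

**Step 2: separating the players.** Let $w=\dim W$, and fix disjoint sets $B_1,B_2,B_3$ of $m$ players each. By (L1), among the columns belonging to $B_t$ there is a set $J_t$ of $w$ columns onto which $W$ projects isomorphically. For $t=1,2$, let $\Omega^t$ be the matrix whose rows form a basis of $W$ and whose columns $J_t$ form the identity. Write $\Omega^t_i$ for the block of player $i$.

Put $B=B_t\cup\{i\}$ and take $\xi\in F_{B^c}$. By (5), the rows of $\xi\Omega^t_B$ lie in $W_B$. They vanish on $J_t$, so they are zero. Now work near a generic profile $\theta^0$, with a chain $\sigma$ for $D$. By (L4),
$$\Omega_i^t\text{ is a function of }(\theta_{B_t},\theta_i,\sigma).\tag{6}$$

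We have $\Omega^1=G\Omega^2$, where $G$ consists of the columns $J_2$ of $\Omega^1$. By (6), $G$ depends only on $(\theta_{B_1},\theta_{B_2},\sigma)$. Let $P_t$ be the invertible matrix formed by the columns $J_3$ of $\Omega^t$. It depends only on $(\theta_{B_t},\theta_{B_3},\sigma)$, and $G=P_1P_2^{-1}$.

Since $N\ge4m$, the variables $(\theta_{B_1},\theta_{B_2},\theta_{B_3},\sigma)$ are independent by (L4). We may therefore freeze $\theta_{B_3}$ at $\theta^0_{B_3}$ in the last identity. This gives
$$G=\bar P_1(\theta_{B_1},\sigma)\,\bar P_2(\theta_{B_2},\sigma)^{-1}.$$
Consequently
$$H:=\bar P_1^{-1}\Omega^1=\bar P_2^{-1}\Omega^2.$$
The block $H_i$ is a function of $(\theta_{B_1},\theta_i,\sigma)$, and also a function of $(\theta_{B_2},\theta_i,\sigma)$. The variables $(\theta_{B_1\cup B_2\cup\{i\}},\sigma)$ are independent, so $H_i$ depends only on $(\theta_i,\sigma)$. Thus the rows of $H$ form a local basis of $W$, and each has the form
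$$\omega=\sum_i\omega_i(\theta_i,\sigma)\,d\theta_i.$$

**Step 3: integrating.** Such a row is locally $\sum_jc_j\,d\Lambda_j$ with analytic $c_j$. So $d\omega=\sum_jdc_j\wedge d\Lambda_j$ vanishes on pairs of vectors in $\ker d\Lambda$.

Fix a player $i$ and vectors $u,v\in\mathbb R^p$. Choose disjoint sets $B,C$ of $m$ players each, not containing $i$. By (L1), the columns of $d\Lambda$ belonging to either set have rank $m$. So there are $\tilde u,\tilde v\in\ker d\Lambda$, supported on $B\cup\{i\}$ and $C\cup\{i\}$, whose $i$th blocks are $u$ and $v$. Both are annihilated by $d\sigma$, and their supports share only player $i$. Therefore
$$0=d\omega(\tilde u,\tilde v)=\big(d_{\theta_i}(\omega_i\,d\theta_i)\big)(u,v),$$
where the exterior derivative on the right holds $\sigma$ fixed.

This holds at all profiles near $\theta^0$, and $(\theta_i,\sigma)$ is a submersion. The Poincaré lemma with parameters gives analytic functions $h_i(\theta_i,\sigma)$ with $\partial h_i/\partial\theta_i=\omega_i$. The sum $\sum_ih_i(\theta_i,\sigma)$ has differential $\omega$ modulo $D$.

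Choose rows of $H$ that complete a basis of $D$ to a basis of $W$, and append the corresponding sums to $\sigma$. The result is a chain for $W$. ∎

The space $D=0$ is symmetric and additive, with the empty chain. After at most $m$ applications of Lemma 3, we reach a symmetric additive $D\subseteq E$ with
$$W(S,T)=W(T,S)=D.\tag{7}$$

### 5.4 Proving That the Chain Determines the Target

**Lemma 4.** *Let $D$ be as in (7). If the differential of some component of $\Phi$ is not in $D$, then every box contains a linked rectangle on which $\Phi$ is not constant.*

*Proof.* Some $\xi\in F_{\mathcal V}$ has $\xi\Phi\ne0$. By (L2), we may take it supported on at most $m+1$ players. By the symmetry of $D$ and $\Phi$, we may then take it in $F_S$. Call this field $\xi^*$.

**Step 1: the dual form of (7).** Call a field *hidden* if it is supported on $S$ and annihilated by $E$. Hidden fields lie in $F_S$. Let $L$ be the $\mathbb K$-span of all $\xi_1\cdots\xi_j\kappa$, with $j\ge0$, $\xi_1,\dots,\xi_j\in F_T$ and $\kappa$ hidden.

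The space $L$ is closed under differentiation by $F_T$. By the Leibniz rule, so is its annihilator $L^\perp$ among the rows indexed by $S$. Also $L^\perp\subseteq E_S$, because $L$ contains all hidden fields. Hence $L^\perp\subseteq W(S,T)_S=D_S$, which means
$$L\supseteq F_S.\tag{8}$$
Fix finitely many expressions $\xi_1\cdots\xi_j\kappa$ whose span contains $F_S$. Do the same with the sides exchanged.

**Step 2: a product inside a fiber.** Take a generic profile $(y^0,z^0)$ in the given box, with $\xi^*\Phi\ne0$ there. Let $\sigma$ be a chain for $D$ near this profile, and let $\sigma^0$ be its value there. Define
$$g_S(y)=\Big(\sum_{i\in S}h_{ki}(\theta_i,\sigma^0_{<k})\Big)_k,$$
and define $g_T(z)$ likewise. By (4) and (L1), these are submersions near $y^0$ and $z^0$.

Let $\mathcal Y$ and $\mathcal Z$ be small pieces of their level sets through these points, so that $\mathcal Y\times\mathcal Z$ consists of generic profiles in the box. Induction on $k$ in (2) shows that $\sigma=\sigma^0$ on $\mathcal Y\times\mathcal Z$. By (4), at each point of this product the tangent spaces of the two factors are $F_S$ and $F_T$. Choose connected open neighborhoods $\mathcal Y'$ of $y^0$ and $\mathcal Z'$ of $z^0$, with compact closures in $\mathcal Y$ and $\mathcal Z$.

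For every $y\in\mathcal Y$, the vectors $\kappa(y,z)$, with $z\in\mathcal Z'$ and $\kappa$ among the hidden fields fixed in Step 1, span $T_y\mathcal Y$. To see this, let a constant row $\lambda$ annihilate all of them. The fields $\xi_1,\dots,\xi_j$ are tangent to $\{y\}\times\mathcal Z$, so $\lambda$ also annihilates each chosen $\xi_1\cdots\xi_j\kappa$ on $\{y\}\times\mathcal Z'$. By (8), it annihilates $T_y\mathcal Y$.

**Step 3: passing to finite sets.** By compactness, there is a finite $Z_0\subset\mathcal Z'$ such that the fields $\kappa(\cdot,z)$ with $z\in Z_0$ span every tangent space of $\mathcal Y'$. The flow of $\kappa(\cdot,z)$ preserves $\Lambda(\cdot,z)$. By the inverse function theorem, compositions of short flows from any point reach a neighborhood of that point. Since $\mathcal Y'$ is connected, any two of its points are joined by a finite sequence of points of $\mathcal Y'$ in which consecutive points have a witness in $Z_0$. Likewise, some finite $Y_0\subset\mathcal Y'$ supplies witnesses joining any two points of $\mathcal Z'$.

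Since $\xi^*\Phi\ne0$, there is $y^1\in\mathcal Y'$ with $\Phi(y^1,z^0)\ne\Phi(y^0,z^0)$. Let $Y$ consist of $Y_0\cup\{y^0,y^1\}$ and finitely many sequences joining these points. Form $Z$ from $Z_0\cup\{z^0\}$ in the same way. All the witnesses lie in $Y_0\subseteq Y$ or $Z_0\subseteq Z$, so $Y\times Z$ is linked. ∎

Assume (a). By Lemmas 2 and 4, all components of $d\Phi$ lie in $D$, and $D\subseteq E$. Near a generic profile, the chain $\sigma$ for $D$ is a submersion and $\Lambda$ has constant rank. By the rank theorem, on a small box $\Phi$ is an analytic function of $\sigma$, and $\sigma$ is a function of $\Lambda$. The summands are bounded on a small enough box, and the length of the chain is $\dim D\le m$. This proves (b) and completes the proof of Theorem 1. ∎

### 5.5 Proving the Corollaries

*Proof of Corollary 1.* If $\Phi$ has the stated form, the single sum $\sum_ih(\theta_i)$ satisfies (b).

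Conversely, (b) with $m=1$ writes $\Phi$ locally as a function of $\sum_ih_i(\theta_i)$. So $\partial_1\Phi/\partial_2\Phi$ is locally independent of $\theta_3,\dots,\theta_N$. By analyticity, it equals a positive function $Q(\theta_1,\theta_2)$ on all of $\Theta^N$. Symmetry gives $\partial_i\Phi/\partial_j\Phi=Q(\theta_i,\theta_j)$, and hence $Q(\theta_1,\theta_2)=Q(\theta_1,\theta_3)/Q(\theta_2,\theta_3)$.

Fix $c\in\Theta$ and choose $h$ with $h'=Q(\cdot,c)$. In the coordinates $t_i=h(\theta_i)$, the domain is convex and all partial derivatives of $\Phi$ are equal and positive. So $\Phi=g(\sum_it_i)$, with $g$ analytic and strictly increasing. ∎

*Proof of Corollary 2.* If $\Lambda$ determines $R_{\mathcal V}$ on a box, Theorem 2(i), proved below, gives (a).

Conversely, (a) gives $d\bar x^*\in D$, as in Section 5.4. Since $\bar x^*$ is not constant, on some open set of generic profiles we have $\bar x^*=g(\sigma_1,\dots,\sigma_k)$ with $\partial_kg\ne0$. At a point of this set, let $v$ be a vector annihilated by $d\sigma_1,\dots,d\sigma_k$ and supported on a set $B$ of at most $m+1$ players. By (4), this condition on $v$ involves only $\theta_B$ and $\sigma_{<k}$.

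By (L4), we can vary $\sigma_k$ while holding these fixed, and $\bar x^*$ then sweeps an interval. Throughout, $d\bar x^*(v)=0$. Differentiating (1) along $v$ gives
$$\sum_{i\in B}\partial_{\theta_i}R(s,\theta_i)\,v_i=0$$
for all $s$ in that interval, and hence for all $s\in I$.

As in (L2), such vectors $v$ span the common kernel of $d\sigma_1,\dots,d\sigma_k$, which contains $\ker d\Lambda$. So $dR_{\mathcal V}(s)\in E$ for every $s$. By the rank theorem, near any profile where $d\Lambda$ has rank $m$, the map $\Lambda$ determines all values of $R_{\mathcal V}$. ∎

## 6. Proof of Theorem 2

### 6.1 Proving That the Reply Function Suffices

Start with the interval $I$. At stage $k$, let $s_k$ be the midpoint of the current interval, and use the summands $R(s_k,\theta_i)$. Keep the upper half if $\sigma_k\ge s_k$, and the lower half otherwise. The function $s-R_{\mathcal V}(s)$ is increasing, so $|s_k-\bar x^*|\le2^{-k}|I|$. The players output $\lim_ks_k$. All the sums are determined by $R_{\mathcal V}=R_{\mathcal A}+R_{\mathcal A^c}$, so Lemma 1 gives (i).

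### 6.2 Proving That One Side Cannot Hide It

Write $u=(y,z)=(\theta_S,\theta_T)$, and write $R_S(\cdot\,;y)$ and $R_T(\cdot\,;z)$ to display the types. Besides the rank and Frobenius theorems, we use two standard results.

- *Sard's theorem* (Federer, 1969, Theorem 3.4.3). A smooth map sends the set where its rank is below $n$ to a set of zero $n$-dimensional Hausdorff measure.
- *The Chow–Rashevskii theorem.* If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of integral curves of those fields.

**Step 1: alternatives vary analytically.** We claim the following for almost every $u=(y,z)$. For each $(y,z')\in\mathcal F_S(u)$, there is an analytic map $\tilde z$ near $u$ such that $\tilde z(u)=z'$ and $(y,z)\mapsto(y,\tilde z(y,z))$ is a local diffeomorphism preserving $\Lambda^S$.

Let $\Gamma(y,z)=(y,\Lambda^S(y,z))$, and let $n$ be its maximal rank. The set where this rank is attained has full measure. Cover it by countably many open sets, on each of which $\Gamma$ is a submersion onto an embedded analytic $n$-manifold $M_j$.

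Call a value of $\Gamma$ *bad* if it has a preimage of rank below $n$, or if it lies in two manifolds $M_j,M_k$ whose germs there differ. Values of the first kind have zero $n$-dimensional measure by Sard's theorem. Near a value of the second kind, $M_j\cap M_k$ is a proper analytic subset of $M_j$. So these values also have zero $n$-dimensional measure. Submersions pull null sets back to null sets, so $\Gamma(u)$ is bad only for a null set of profiles $u$.

If $\Gamma(u)=\Gamma(u')$ is not bad, then near $u$ and near $u'$ the map $\Gamma$ is a submersion onto the same germ of a manifold. The rank theorem gives a local analytic diffeomorphism that takes $u$ to $u'$ and preserves $\Gamma$. This proves the claim. The same holds with the sides exchanged.

Suppose (ii) fails. Then at some profile both claims apply, and each side has an alternative with a different reply function. By continuity, there is an open set $U$ with analytic maps $\tilde y,\tilde z$ such that the following hold throughout $U$.

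- The maps $(y,\tilde z)$ and $(\tilde y,z)$ are local diffeomorphisms.
- We have $(y,\tilde z(u))\in\mathcal F_S(u)$ and $(\tilde y(u),z)\in\mathcal F_T(u)$.
- The reply functions differ:
$$R_T(\cdot\,;\tilde z(u))\ne R_T(\cdot\,;z),\qquad R_S(\cdot\,;\tilde y(u))\ne R_S(\cdot\,;y).\tag{9}$$

**Step 2: a decreasing sequence of foliations.** For a tangent distribution $\Delta$ on $U$ and a map $\varphi$, put $\Delta[\varphi]=\Delta\cap\ker d\varphi$. The full tangent bundle is involutive and satisfies
$$\Delta=\Delta[y]\oplus\Delta[z]=\Delta[y]\oplus\Delta[\tilde z]=\Delta[\tilde y]\oplus\Delta[z].\tag{10}$$

An *$S$-step* replaces $\Delta$ by the span of the fields tangent to $\Delta[y]$ or $\Delta[\tilde y]$ and their iterated brackets. A *$T$-step* does the same with $\Delta[z]$ and $\Delta[\tilde z]$. We always shrink $U$ to a nonempty open set on which all the ranks involved are constant.

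The new distribution is involutive and contained in the old one. It contains one summand of each decomposition in (10), so it satisfies (10) too. Start from the full tangent bundle, and perform steps until neither lowers the rank. Call the result $\Delta^*$.

**Step 3: the algorithm cannot separate the points of a final leaf.** Let $\mathcal L$ be a connected leaf of $\Delta^*$. We show by induction that the law of $\tau_{\le k}$ is the same at all $u\in\mathcal L$.

Let $\mu$ be the common law of $\tau_{<k}$, and suppose $T$ sends $\tau_k$. By (T1), the law of $\tau_{\le k}$ at $u$ is $\mu\otimes K_k^z$. By privacy against $S$, the profile $(y,\tilde z(u))$ has the same transcript law as $u$. So this law also equals $\mu\otimes K_k^{\tilde z(u)}$. It is therefore constant along curves tangent to $\Delta^*[z]$, and along curves tangent to $\Delta^*[\tilde z]$. A $T$-step leaves $\Delta^*$ unchanged, so such curves connect $\mathcal L$ by the Chow–Rashevskii theorem. The case where $S$ sends is symmetric.

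By (T2), two profiles with the same $y$ and the same transcript law give $S$ the same law of outputs. By exactness, they have the same $\bar x^*$. So $d\bar x^*$ vanishes on $\Delta^*[y]$, and likewise on $\Delta^*[z]$. By (10), it vanishes on $\Delta^*$.

**Step 4: the step that fixes the equilibrium.** The analytic function $\bar x^*$ is not constant on $U$. So there is a step $\Delta\to\Delta'$ such that $d\bar x^*$ vanishes identically on $\Delta'$ but not on $\Delta$. By symmetry, assume it is an $S$-step. Then $d\bar x^*$ vanishes on $\Delta[y]\subseteq\Delta'$.

Choose $u^0=(y^0,z^0)$ at which $d\bar x^*$ is nonzero on $\Delta$. Let $\mathcal L$ be a small piece of the leaf of $\Delta$ through $u^0$. The map $y$ is a submersion from $\mathcal L$ onto a manifold $\mathcal Y$. On $\mathcal L$ we have $\bar x^*=g(y)$, with $dg(y^0)\ne0$.

By (10), the map $y$ sends the leaves of $\Delta[z]$ and $\Delta[\tilde z]$ through $u^0$ locally diffeomorphically onto $\mathcal Y$. Put $z'=\tilde z(u^0)$. For every $y\in\mathcal Y$ near $y^0$, it follows that $(y,z^0)\in\mathcal L$, and that some $(y,z)\in\mathcal L$ has $\tilde z(y,z)=z'$. Privacy against $S$ and exactness give
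$$\bar x^*(y,z')=\bar x^*(y,z)=g(y)=\bar x^*(y,z^0).$$
By (1), at $s=g(y)$ we have
$$R_T(s;z')=s-R_S(s;y)=R_T(s;z^0).$$
These values of $s$ fill an interval. By analyticity, $R_T(\cdot\,;z')=R_T(\cdot\,;z^0)$, contradicting (9). This completes the proof of Theorem 2. ∎

## 7. Conclusions

For symmetric analytic tasks, vanishing error and leakage against two large complementary coalitions force the task to be a chain of sums near every generic profile. Within this class, perturbations that cancel achieve everything that any information-theoretic method can. For exact equilibrium computation with a scalar aggregate and analytic replies, the aggregate reply function marks the limit of perfect privacy under analytic disclosure rules.

Three questions remain. We do not know when the local chains of Theorem 1 combine into one algorithm on all of $\Theta^N$. We have not determined the exact coalition size, between $m+1$ and $2m+1$, at which the theorem begins to hold. Finally, when no chain exists, our proof gives a positive floor on the larger of error and leakage, but no useful estimate of it.
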